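# The Price of Point Estimation in Voting on Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In Conitzer's independent conversations model, one of two alternatives is correct, each edge of a social network carries a noisy estimate of it, and each voter follows the majority of her edges. The likelihood of the votes is #P-hard to compute, but the correct alternative and the hidden edge labels can be estimated *jointly* in polynomial time. We determine how much accuracy this shortcut can lose.

If edges may have different accuracies, it can lose everything. We construct connected networks of maximum degree 7, with every edge better than a coin flip, on which the joint estimate is wrong with probability tending to 1, while simple majority is right with probability tending to 1. If all $m$ edges have the same accuracy $1/2+\varepsilon\le 3/4$, this cannot happen, and we find the loss up to constant factors in the exponent. Maximum likelihood has an error exponent of order $\varepsilon^2m$ on every network. The worst-case exponent of the joint estimate, over networks with degrees at most $D$, is smaller by a factor of order $\min\{\sqrt D,1/\varepsilon\}$. With unrestricted degrees, it therefore needs order $\varepsilon^{-3}$ conversations in the worst case, instead of $\varepsilon^{-2}$.

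## Introduction

An election that is meant to uncover a truth can be judged by how often it succeeds. If the alternatives are equally likely a priori, the best rule by this standard chooses the alternative under which the votes are most probable. When voters have talked to each other, however, this probability is a sum over everything that might have been said. It is tempting to keep only the largest term, and to choose the alternative that has the most plausible single explanation.

Conitzer (2013) gave a model in which this makes a great computational difference: the sum is #P-hard, whereas its largest term can be found by matching techniques. He noted that the two methods need not choose the same winner. That leaves open whether the efficient method is nearly as accurate, and even whether it finds the truth in large elections. In this paper, we answer both questions.

We first show that when conversations differ in accuracy, as Conitzer's algorithm allows, the efficient method can be almost certainly wrong. The reason is that it can count a vote for an alternative as evidence against that alternative. We then consider conversations of equal accuracy $1/2+\varepsilon\le 3/4$. Here the method does find the truth in large elections, but it can give far too much weight to voters with many neighbors. We construct forests on which it needs order $1/\varepsilon$ times as many conversations as simple majority, and we prove that no network requires more, up to a constant factor.

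## Background

In this section, we define the model and the two rules, review related work, and establish a benchmark.

### The Model and the Two Rules

**Definition 1** (Conitzer 2013). *A network is a simple graph $(V,E)$ in which every voter $v$ has odd degree $d_v$. There is a correct alternative $c\in\{-1,1\}$. Independently, each edge $e$ receives a label $A_e\in\{-1,1\}$, which equals $c$ with probability $p_e\in[1/2,1)$. Voter $v$ casts the vote $A_v$ that agrees with at least $b_v=(d_v+1)/2$ of her edges. Only the vote profile $A_V$ is observed, and not the edge profile $A_E$. This is the* weighted *model. In the* unweighted *model, all $p_e$ equal $p=1/2+\varepsilon$, where $\varepsilon>0$.*

We write $m=|E|$ and $q=1-p$. The *maximum likelihood rule* chooses $\hat c$ to maximize $P(A_V\mid\hat c)$. The *joint rule* chooses $(\hat c,\hat A_E)$ to maximize $P(A_V,\hat A_E\mid \hat c)$ and reports $\hat c$. Equivalently, with $w_e=\ln(p_e/(1-p_e))$, it chooses the alternative with the smaller value of
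$$\mathrm{cost}(\hat c)=\min\Big\{\sum_{e:\hat A_e\ne\hat c}w_e\;:\;\hat A_E\text{ is consistent with }A_V\Big\}.$$

Ties are broken by a fair coin. Every rule that we consider treats the alternatives symmetrically, so we assume $c=1$ when computing its *error*, the probability that it chooses $-c$. By Bayes' rule, no such rule has smaller error than the maximum likelihood rule.

### Review: Finding the Truth from Noisy Votes

Caragiannis, Procaccia, and Shah (2013) evaluate voting rules by the number of independent votes they need to find the truth. We take the same view, but count conversations. For voters on a network, Procaccia, Shah, and Sodomka (2015) identify rules that ignore the network and still recover a true ranking in large elections. Tsang et al. (2015) derive and test estimators for a different model of social influence. These results concern other rules. To our knowledge, there is no earlier bound on the error of Conitzer's joint rule.

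In statistics, it is well known that maximizing over many hidden quantities can give inconsistent estimates (Neyman and Scott 1948; Little and Rubin 1983). That general warning does not settle the matter here, since we will see that the rule is inconsistent in the weighted model and consistent in the unweighted one.

### Review: Probabilistic Tools

Let $P_t$ and $\mathbb E_t$ refer to independent labels that equal $1$ with probability $p=1/2+t$. "Increasing" and "decreasing" are meant weakly. All constants hidden by $O$, $\Omega$, and $\Theta$ are absolute. Besides the usual concentration inequalities, we use three facts.

- (Harris 1960.) Two increasing functions of independent variables have nonnegative covariance, and so do two decreasing ones.
- (Finner 1992; see Gavinsky et al. 2015 for its use in tail bounds.) If $f_1,\dots,f_n\ge0$ are functions of independent variables, and each variable affects at most two of them, then $\mathbb E\prod_i f_i\le\prod_i(\mathbb E f_i^2)^{1/2}$.
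- (Russo's formula, obtained by differentiating.) If $L$ is the number of edges labeled $1$, then every function $F$ of the labels satisfies
$$\frac{d}{dt}\mathbb E_tF=\sum_e\mathbb E_t\big[F|_{A_e=1}-F|_{A_e=-1}\big]=\frac{\mathrm{Cov}_t(L,F)}{pq}.$$

For odd $d$, let $\beta_d(t)$ be the expected vote of a voter of degree $d$, and let $\pi_d(t)$ be the probability that $d-1$ edges split evenly. We have $\beta_d'=2d\pi_d$ and $\pi_d(t)=\pi_d(0)(1-4t^2)^{(d-1)/2}$. Since $\binom{2n}{n}\ge4^n/(2\sqrt n)$ for $n\geq 1$, it follows that
$$\pi_d(t)\ge\frac1{4\sqrt d}\ \text{ for }0\le t\le\frac1{2\sqrt d},\qquad \beta_d(t)\ge\frac14\min\{t\sqrt d,1\}\ \text{ for }0\le t\le\frac12.\tag{1}$$

Finally, suppose that $\varepsilon\le1/4$ and that an event $\mathcal E$ depends only on $j$ edges and on independent coins. The Cauchy–Schwarz inequality gives $P_0(\mathcal E)^2\le P_\varepsilon(\mathcal E)(1-4\varepsilon^2)^{-j}$, so
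$$P_\varepsilon(\mathcal E)\ge P_0(\mathcal E)^2e^{-5\varepsilon^2j}.\tag{2}$$

These tools give a simple benchmark.

**Proposition 1.** *In the unweighted model with $\varepsilon\le1/4$, the error of the maximum likelihood rule on any network lies between $\frac14e^{-5\varepsilon^2m}$ and $e^{-\varepsilon^2m/64}$. The error of simple majority is at most $e^{-\varepsilon^2|V|}$.*

*Proof.* Under $P_0$, a symmetric rule outputs $-1$ with probability $1/2$, so the lower bound follows from (2).

For the upper bound, let $\theta_v=P_\varepsilon(A_v=1)$, and consider weighted majority with weights $\ln(\theta_v/(1-\theta_v))$, as in Nitzan and Paroush (1982). Its error is at most $\mathbb E\prod_v((1-\theta_v)/\theta_v)^{A_v/4}$. By Finner's inequality, this is at most $\prod_v(4\theta_v(1-\theta_v))^{1/4}$. Moreover,
$$4\theta_v(1-\theta_v)=1-\beta_{d_v}(\varepsilon)^2\le e^{-\varepsilon^2d_v/32}.$$
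This follows from (1) if $\varepsilon^2d_v\le2$, and from Hoeffding's bound $1-\theta_v\le e^{-2\varepsilon^2d_v}$ otherwise. Now use $\sum_vd_v=2m$.

For simple majority, use the factors $(q/p)^{A_v/4}$ instead. Since $\theta_v\ge p$, the error is at most $(4pq)^{|V|/4}\le e^{-\varepsilon^2|V|}$. □

## With Unequal Accuracies, the Joint Rule Can Be Almost Certainly Wrong

We start with a small configuration in which a vote counts in the wrong direction. Call an edge with $p_e=1/2$ a *noise edge*. Its label does not contribute to the cost.

**Example 1.** *A* gadget *has a center $u$ and two wings $z_1,z_2$, all of degree 3. The edges $uz_1$ and $uz_2$ are noise edges. Five further edges leave the gadget. The center has one, of accuracy $0.9$. Each wing has one of accuracy $0.6$ and one noise edge. For now, suppose that the other endpoints of these five edges impose no constraints.*

*Consider $\mathrm{cost}(1)$. We may label the center's outgoing edge $1$, and label each wing's outgoing noise edge with that wing's vote. Wing $z_i$ then forces a cost only if she votes $-1$ and $uz_i$ is labeled $1$, in which case the cost is $w=\ln(3/2)$. If $u$ votes $-1$, we label both inner edges $-1$ and pay nothing. If $u$ votes $1$, we must label one inner edge $1$, and we may choose which.*

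*Hence $\mathrm{cost}(1)=w$ if $(A_u,A_{z_1},A_{z_2})=(1,-1,-1)$, and $\mathrm{cost}(1)=0$ otherwise. Symmetrically, $\mathrm{cost}(-1)=w$ for the votes $(-1,1,1)$, and $\mathrm{cost}(-1)=0$ otherwise. The center is the best informed of the three voters, yet her vote can only hurt the alternative that she votes for.*

**Theorem 1.** *For every $k\ge1$ and $0\le\delta\le10^{-4}$, the weighted model has a connected network with $56k$ voters, degrees in $\{3,7\}$, and accuracies in $\{1/2+\delta,\,0.6,\,0.9\}$, on which the joint rule has error at least $1-e^{-\Omega(k)}$. On the same network, simple majority and the maximum likelihood rule have error at most $e^{-\Omega(k)}$.*

*Proof.* First let $\delta=0$. Take $7k$ gadgets and $5k$ cliques on seven vertices, with all clique edges being noise edges. Attach the $35k$ outgoing edges of the gadgets bijectively to the $35k$ clique vertices. To make the network connected, first link the cliques in a chain, using two edges from each of $5k-1$ gadgets, and then attach the remaining edges arbitrarily.

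We claim that the cliques impose no constraints on the gadgets. Whatever the votes in a clique, its own edges can give each member four agreeing labels. Label each edge between like-minded members with their common vote. If one camp has at least five members, label all edges between the camps with the other camp's vote. Otherwise the camps have sizes four and three. Give each member of the larger camp one edge to the smaller camp, using no member of the latter more than twice, and give all remaining edges between the camps to the smaller camp. In both cases the claim holds.

The costs therefore add over gadgets. If $X$ and $X'$ count the gadgets that vote $(1,-1,-1)$ and $(-1,1,1)$, respectively, then
$$\mathrm{cost}(1)-\mathrm{cost}(-1)=w(X-X').$$
A wing votes $1$ with probability $0.8$ if her inner edge is labeled $1$, and with probability $0.3$ otherwise. Conditioning on the two inner edges, we obtain
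$$P(1,-1,-1)=\tfrac14(0.2)^2+\tfrac12(0.9)(0.2)(0.7)=0.073,$$
$$P(-1,1,1)=\tfrac14(0.3)^2+\tfrac12(0.1)(0.3)(0.8)=0.0345.$$

Now raise the accuracy of all $133k$ noise edges to $1/2+\delta$. Each of these two probabilities changes by at most $4\delta$, so $w(X-X')$ has mean greater than $0.1k$. Each cost increases by at most $133k\ln\frac{1+2\delta}{1-2\delta}<0.06k$. The votes in different gadgets depend on disjoint sets of edges. By Hoeffding's inequality, $w(X-X')>0.06k$ with probability at least $1-e^{-\Omega(k)}$, and then the joint rule chooses $-1$.

On the other hand, every vote has nonnegative mean, and each center's vote has mean at least $0.4$. So the sum of the votes has mean at least $2.8k$. Each of the $154k$ independent labels affects this sum by at most $4$. By the bounded differences inequality, simple majority has error at most $e^{-\Omega(k)}$. The maximum likelihood rule does at least as well. □

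## With Equal Accuracies, the Worst-Case Error Exponent Is Cubic

We now turn to the unweighted model, where we obtain matching bounds.

**Theorem 2.** *Let $m,D\ge1$ be integers, let $0<\varepsilon\le1/4$, and put $K=\min\{\sqrt D,1/\varepsilon\}$. In the unweighted model:*

*(a) On every network with $m$ edges and degrees at most $D$, the joint rule has error at most $\exp(-\Omega(\varepsilon^2m/K))$.*

*(b) On some forest with $m$ edges and degrees at most $D$, the joint rule has error at least $\exp(-O(1+\varepsilon^2m/K))$, whereas simple majority has error at most $\exp(-\varepsilon^2m)$.*

We first describe the rule combinatorially. We then prove (b), and finally (a).

### The Joint Rule Compares Two Edge Covers

For $S\subseteq V$, a *cover* of $S$ is a set of edges that includes at least $b_v$ edges at every $v\in S$. Let $\rho(S)$ be the minimum size of a cover. Let $S_1$ and $S_{-1}$ be the sets of voters for $1$ and $-1$. For any vote profile, even one of probability zero, define
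$$T=\rho(S_1)-\rho(S_{-1}),\qquad Y_v=\sum_{u:\,uv\in E}A_u.$$

**Lemma 1.** *In the unweighted model, if some edge profile is consistent with the votes, then $\mathrm{cost}(\hat c)=\rho(S_{-\hat c})\ln(p/q)$. Hence the joint rule follows the sign of $T$.*

*Proof.* We use an alternating trail argument, as is usual in matching theory. Let $X$ be the set of edges labeled $-\hat c$ in some consistent profile. Every such set covers $S_{-\hat c}$, which gives one inequality.

For the other, choose a minimum cover $C$ of $S_{-\hat c}$ that minimizes $|C\triangle X|$. It suffices to show that $\deg_C(v)\le\deg_X(v)$ for all $v$, because then labeling exactly the edges of $C$ with $-\hat c$ is consistent with the votes.

Suppose that $\deg_C(v)>\deg_X(v)$. At each vertex, pair incident edges of $C\setminus X$ with incident edges of $X\setminus C$ for as long as possible. Start at $v$ along an unpaired edge of $C\setminus X$, and follow the pairings until the trail ends. Exchange membership in $C$ along this trail. Every new degree lies between the degrees in $C$ and in $X$, so the result is a cover. It is no larger than $C$, because the trail alternates and starts in $C$. It is also closer to $X$, a contradiction. □

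The next lemma shows that the behavior in Example 1 cannot occur with equal accuracies.

**Lemma 2.** *Changing $A_v$ from $-1$ to $1$ increases $T$ by at least $(|Y_v|+1)/2$ and at most $2b_v$.*

*Proof.* If $v\notin S$ and $v$ has $j$ neighbors in $S$, then
$$\max\{b_v-j,0\}\le\rho(S\cup\{v\})-\rho(S)\le b_v.$$
For the upper bound, add edges at $v$ to a cover of $S$. For the lower bound, take a cover of $S\cup\{v\}$ and delete its edges from $v$ to vertices outside $S$.

The change in $T$ is the sum of two such differences, one for each camp of the other voters. One camp contains only $(d_v-|Y_v|)/2$ neighbors of $v$, and the lemma follows. □

### Forests on Which the Joint Rule Learns Slowly

When conversations are weak, a vote based on $N$ of them deserves a weight of about $\sqrt N$. In the following example, the joint rule gives it a weight of order $N$.

**Example 2.** *For odd $N$, an $N$-*tree *has a hub joined by $N$* spokes *to $N$ children, each of whom is also adjacent to two leaves. The votes of the leaves reveal the labels of their edges. If a child's two leaves disagree, then her vote reveals the label of her spoke. If they agree, then her vote does not constrain the spoke, and we call it* free.

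*Let $f$ be the number of free spokes, $R$ the sum of the labels of the other spokes, and $H$ the hub's vote. The only constraint on the free spokes is that at least $\max\{f+1-HR,0\}/2$ of them agree with $H$. By Lemma 1, the spokes contribute to $T$ the amount*
$$R+\tfrac12H\max\{f+1-HR,0\}=\tfrac12(f+1)H+\psi_f(R).$$
*Here $\psi_f(R)=R-\frac12[R]_f$, where $[R]_f$ is the point of $[-f-1,f+1]$ nearest to $R$. (To check the identity, note that $H$ is the sign of $R$ whenever $|R|>f+1$.) The function $\psi_f$ is odd, increasing, and 1-Lipschitz.*

*Proof of Theorem 2(b).* A forest has more than $m$ vertices, so the claim about simple majority follows from Proposition 1.

Let $N$ be the largest odd integer that is at most $K^2$, so that $\sqrt N=\Theta(K)$. If $N<264^2$, then $K=O(1)$. If $m<6N$, then $\varepsilon^2m\le6$. In either case, apply the lower bound of Proposition 1 to $m$ disjoint edges.

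Otherwise, put
$$k=\left\lceil\frac{44m}{N^{3/2}}\right\rceil,\qquad s=\frac{8\varepsilon m+36\sqrt m}{N}.$$
Then $3kN\le132m/\sqrt N+3N\le m$. Also $s\le k$, because $\varepsilon\le N^{-1/2}$ and $N\le m$. Our forest consists of $k$ disjoint $N$-trees and $m-3kN$ isolated edges. By Example 2,
$$T=\Lambda+\Psi+\frac12\sum_{i=1}^k(f_i+1)H_i,\tag{3}$$
where $\Lambda$ is the sum of the labels of all edges other than spokes, and $\Psi=\sum_i\psi_{f_i}(R_i)$. The $f_i$ are independent binomial variables with mean $\bar f=N(p^2+q^2)\ge N/2$, and they are independent of the spokes.

Let $\mathcal E$ be the event that $\sum_iH_i\le-s$. It depends only on the spokes and is decreasing in them. Conditional on $\mathcal E$, each of the following holds with probability at least $8/9$.

1. $\Lambda\le2\varepsilon(m-kN)+3\sqrt m$. This is Chebyshev's inequality, since $\Lambda$ is independent of $\mathcal E$ and has variance at most $m$.
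2. $\frac12\sum_i(f_i-\bar f)H_i\le3\sqrt m$. Given the spokes, this sum has mean zero and variance at most $m$.
3. $\Psi\le2\varepsilon kN+3\sqrt m$. To see this, fix the edges other than spokes. Then $\Psi$ has variance at most $kN\le m$, since each $\psi_{f_i}$ is 1-Lipschitz. Its mean is at most $2\varepsilon kN$, since each $[R_i]_{f_i}$ has nonnegative mean. So the inequality holds with probability at least $8/9$. It is a decreasing event in the spokes, so by Harris's inequality, conditioning on $\mathcal E$ does not make it less likely.

If $\mathcal E$ and all three inequalities hold, then
$$T\le2\varepsilon m+9\sqrt m-(\bar f+1)s/2<0.$$
The error is therefore at least $\frac23P_\varepsilon(\mathcal E)$.

Under $P_0$, the $H_i$ are independent fair signs. As $s\le k$, the standard lower bound on binomial tails gives $P_0(\mathcal E)\ge\exp(-O(1+s^2/k))$. By (2),
$$P_\varepsilon(\mathcal E)\ge\exp\big(-O(1+s^2/k+\varepsilon^2kN)\big).$$
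Both $s^2/k$ and $\varepsilon^2kN$ are $O(1+\varepsilon^2m/\sqrt N)$, as required. □

### No Network Is Substantially Worse

The upper bound has two ingredients. The first is that $T$ favors the truth, in expectation, by a margin proportional to the number of edges.

**Lemma 3.** *On every network, $\mathbb E_\varepsilon T=\Omega(\varepsilon m)$ for $0<\varepsilon\le1/4$.*

*Proof.* Let $L_v$ be the number of edges at $v$ labeled $1$, and define
$$y_v(t)=\mathbb E_t\big[\,|Y_v|+1\bigm|L_v=b_v-1\big].$$
Changing an edge $e$ at $v$ from $-1$ to $1$ changes $v$'s vote exactly when her other edges split evenly. In that case, Lemma 2 shows that $T$ increases by at least $(|Y_v|+1)/2$, with $Y_v$ evaluated before the change. (Change $v$'s vote first. A change at the other endpoint can only increase $T$ further.)

Average this bound over the two endpoints of $e$, and apply Russo's formula. The distribution conditional on $A_e=-1$ and $L_v=b_v-1$, averaged over the edges $e$ at $v$, is the distribution conditional on $L_v=b_v-1$. Since $\mathbb E_0T=0$ by symmetry, we obtain
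$$\mathbb E_\varepsilon T\ge\frac14\sum_vI_v,\qquad I_v=\int_0^\varepsilon d_v\,\pi_{d_v}(t)\,y_v(t)\,dt.\tag{4}$$

We bound $y_v$ in two ways. For a neighbor $u$ of $v$, let $a_u^+$ and $a_u^-$ be the probabilities that the labels of $u$'s edges other than $uv$ have a positive and a negative sum, respectively. Both are zero if $d_u=1$. If $d_u\ge3$, then $a_u^+\ge1/4$ and
$$a_u^+-a_u^-=\beta_{d_u-2}(t).\tag{5}$$
Indeed, deleting a random one of these $d_u-1$ edges preserves a strict majority and breaks a tie fairly.

*The mean of $Y_v$.* Given $L_v=b_v-1$, each label at $v$ has mean $-1/d_v$. So $A_u$ has conditional mean at least $a_u^+-a_u^--1/d_v$. Summing over the neighbors gives
$$y_v(t)\ge\sum_u(a_u^+-a_u^-).\tag{6}$$

*The fluctuations of $Y_v$.* We use the fourth moment method (Berger 1997). In this paragraph, condition on an arbitrary labeling of the edges at $v$. Let $Z=Y_v-\mathbb EY_v$ and
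$$W=\sum_u\mathrm{Var}(A_u)\ge\sum_u4a_u^+a_u^-\ge\sum_ua_u^-.$$
Harris's inequality gives $\mathbb EZ^2\ge W$. Suppose that $W\ge1$, and let $\lambda=\pm1/(4\sqrt W)$. By Finner's inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb Ee^{\lambda Z}\le\prod_u\big(1+4\lambda^2\mathrm{Var}(A_u)\big)^{1/2}\le e^{1/8}.$$
Since $\cosh x\ge1+x^4/24$, this implies $\mathbb EZ^4\le1024W^2$. Hölder's inequality now yields
$$2\,\mathbb E|Y_v|\ge\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{\sqrt W}{32}.$$
Thus $\mathbb E|Y_v|+1\ge\sqrt W/64$, which is also trivially true when $W<1$.

Averaging over the labelings at $v$, we get $y_v(t)^2\ge\sum_ua_u^-/64^2$. Together with (6) and $y_v\ge1$, this gives $y_v(t)^2=\Omega(\sum_ua_u^+)$.

Let $h_v$ be the number of neighbors $u$ with $d_u\ge d_v$. If $d_v\ge3$, each of them has $a_u^+\ge1/4$. If $d_v=1$, then $h_v=1$. In both cases, $y_v(t)=\Omega(\sqrt{h_v})$.

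Now put $\tau=1/(2\sqrt{d_v})$. By (1), $d_v\pi_{d_v}(t)\ge\sqrt{d_v}/4$ for $t\le\tau$. There are two cases.

- If $\varepsilon\le\tau$, then $I_v=\Omega(\varepsilon\sqrt{d_vh_v})=\Omega(\varepsilon h_v)$.
- If $\varepsilon>\tau$, then $d_v\ge3$, and every neighbor counted by $h_v$ has $d_u-2\ge d_v/3$. By (1), (5), and (6), $y_v(t)=\Omega(h_v)$ for $t\in[\tau/2,\tau]$. Hence $I_v=\Omega(h_v)$.

So $I_v=\Omega(\varepsilon h_v)$ always. Every edge is counted by at least one of its endpoints, so $\sum_vh_v\ge m$, and (4) completes the proof. □

The second ingredient is a covariance bound. Deriving tail estimates from covariance formulas is an established technique (Bobkov, Götze, and Houdré 2001). What we need here is that $T$ behaves as though an edge could change it by only $\min\{\sqrt D,1/t\}$, although the actual change can be of order $D$.

**Lemma 4.** *Suppose that all degrees are at most $D$ and that $0<t\le1/4$. Every increasing function $F$ of the labels satisfies*
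$$\mathrm{Cov}_t(T,F)\le2\min\{\sqrt D,1/t\}\,\frac d{dt}\mathbb E_tF.$$

*Proof.* Let $M_v$ be the indicator of $L_v\ge b_v$. By Lemma 2, $\sum_v2b_vM_v-T$ is increasing in the votes, and hence in the labels. Harris's inequality gives
$$\mathrm{Cov}(T,F)\le\sum_v2b_v\mathrm{Cov}(M_v,F).\tag{7}$$

Fix $v$, and write $d=d_v$ and $b=b_v$. For $1\le j\le d$, let $U_j$ be the indicator of $L_v\ge j$. By Russo's formula,
$$\mathrm{Cov}(L_v,U_j)=jq\,P(L_v=j)=(d-j+1)p\,P(L_v=j-1).$$
The ratio $r_j=\mathrm{Cov}(M_v,U_j)/\mathrm{Cov}(L_v,U_j)$ is therefore
$$r_j=\frac{P(L_v\ge b)\,P(L_v\le j-1)}{(d-j+1)p\,P(L_v=j-1)}\quad(j\le b),\qquad r_j=\frac{P(L_v<b)\,P(L_v\ge j)}{jq\,P(L_v=j)}\quad(j\ge b).$$
Binomial probabilities are log-concave, so the first expression increases with $j$ and the second decreases. Since $d-b+1=b$, we get $r_j\le r_b\le Q/(bp)$, where
$$Q=\frac{P(L_v\le b-1)}{P(L_v=b-1)}=\sum_{i=0}^{b-1}\frac{\binom d{b-1-i}}{\binom d{b-1}}\Big(\frac qp\Big)^i.$$
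Bounding the ratios of binomial coefficients by $1$ gives $Q\le p/(2t)$. Bounding $q/p$ by $1$ gives $Q\le2^{d-1}/\binom d{b-1}\le\sqrt b$. Thus $Q\le\kappa$, where $\kappa=\min\{\sqrt D,1/t\}$.

The function $j\mapsto\mathbb E[F\mid L_v=j]$ is increasing, because a uniform set of $j$ edges at $v$ can be extended to a uniform set of $j+1$. So $\mathbb E[F\mid L_v]$ is a constant plus a nonnegative combination of the $U_j$. It follows that
$$2b_v\mathrm{Cov}(M_v,F)\le\frac{2\kappa}p\mathrm{Cov}(L_v,F).$$
Sum over $v$, and use (7), $\sum_vL_v=2L$, and Russo's formula. We obtain $\mathrm{Cov}(T,F)\le4q\kappa\frac d{dt}\mathbb E_tF$, and $4q\le2$. □

*Proof of Theorem 2(a).* Let $g(t)=P_t(T\le0)$. By Lemma 1, the error is at most $g(\varepsilon)$. The indicator $F$ of $T>0$ is increasing by Lemma 2, and
$$\mathrm{Cov}_t(T,F)=g(t)\,\mathbb E_tT-\mathbb E_t[T(1-F)]\ge g(t)\,\mathbb E_tT.$$
For $t\in[\varepsilon/2,\varepsilon]$, we have $\min\{\sqrt D,1/t\}\le2K$. Lemmas 3 and 4 therefore give
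$$-g'(t)\ge\frac{\mathbb E_tT}{4K}\,g(t)=\Omega\Big(\frac{\varepsilon m}K\Big)g(t).$$
Integrating over this interval yields $g(\varepsilon)\le\exp(-\Omega(\varepsilon^2m/K))$. □

### Below the Cubic Threshold, One Voter Can Decide the Election

**Corollary 1.** *In the unweighted model, let $m\to\infty$ with $\varepsilon=\varepsilon(m)\in(0,1/4]$. If $\varepsilon^3m\to\infty$, the error of the joint rule tends to $0$ uniformly over networks with $m$ edges. If $\varepsilon^3m\to0$, there are forests with $m$ edges on which the joint rule copies one fixed voter with probability tending to $1$, and its error tends to $1/2$.*

*Proof.* The first statement follows from Theorem 2(a), since $K\le1/\varepsilon$.

For the second, take one $N$-tree with $N\sim m^{2/3}$, together with $m-3N$ isolated edges. In (3), $\mathbb E|\Lambda+\Psi|=O(\varepsilon m+\sqrt m)=o(N)$, whereas $f_1\ge N/3$ with probability tending to $1$. So the sign of $T$ is the hub's vote with probability tending to $1$. The mean of that vote is $\beta_N(\varepsilon)\le2N\varepsilon\,\pi_N(0)=O(\varepsilon\sqrt N)$, which tends to $0$. □

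For instance, with $\varepsilon=m^{-2/5}$, the joint rule is asymptotically a coin flip on these forests, while simple majority has error at most $\exp(-m^{1/5})$.

## Conclusion

Estimating the hidden conversations together with the winner avoids a #P-hard sum, but the resulting rule does not inherit the accuracy of maximum likelihood. With unequal accuracies, it can converge to the wrong alternative, even on connected networks of bounded degree. With a common accuracy $1/2+\varepsilon\le3/4$, it converges to the right one, and its worst-case error exponent falls short of the optimum by a factor of order $\min\{\sqrt D,1/\varepsilon\}$. In both constructions, the organizer would have done better to ignore the network and count the votes.

Our weighted construction relies on conversations that are barely informative, and it would be interesting to know the smallest lower bound on the $p_e$ that restores consistency. Our unweighted construction relies on very unequal degrees, and we do not know whether the loss in the exponent is bounded by a constant on regular networks.
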